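# Note on Exact Recovery by Double Reweighted Sparse Hyperspectral Unmixing with Large Gaussian Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Double reweighting is a successful heuristic in sparse hyperspectral unmixing. This note proves recovery guarantees for it. We consider a Gaussian library of $D$ spectra and a scene of $K$ materials with $s$ materials per pixel. We assume enough diverse pixels in which every material is visible, a thresholded least-squares start, and tuned parameters. The library size then enters the number of bands as an additive $\log D$ instead of $s\log D$.

For whitened, noiseless data without very small abundances, the single-loop linearized ADMM converges linearly to a nearly exact solution with the true support. The inner-outer version is exact on noiseless data at the Donoho–Tanner threshold of the library pruned by an oracle. With continuation, balanced materials and sufficiently fast decay of the abundances, it needs only $(1+o(1))s$ bands. On an explicit family of random scenes, we show that no library-independent convex penalty achieves this. Under polynomially small noise, no pixelwise estimator does either.

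## 1 Introduction

Library-based unmixing explains each pixel of a hyperspectral image as a mixture of a few spectra from a large library [1]. Two kinds of sparsity are present. A scene contains few of the library's materials, and a pixel contains few of the scene's materials. Double reweighting [2] exploits both by multiplying a weight for each abundance map by a weight for each entry.

Ozawa [3] studied the linearized alternating direction method of multipliers (ADMM) with such weights, and observed that their accuracy has no analytical justification. This note gives one. Let $B$ be the number of bands and $N$ the number of pixels. For the library model of Section 3.1, we obtain the following.

| Method | Further conditions | Bands |
|---|---|---|
| Single-loop ADMM (Proposition 1) | whitened, noiseless; abundances of comparable size | $O(s\log(KN))$ suffice |
| Inner-outer loop (Proposition 2) | fixed margin above the threshold | the oracle threshold, about $2s\log(K/s)$, suffices |
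| Same, with continuation (Proposition 3) | balanced materials; $o(s/\log^2K)$ abundances per octave | $(1+o(1))s$ suffice |
| Any library-independent convex penalty (Proposition 4) | random scene; $s,K/s\to\infty$ | $(2-o(1))s\log(K/s)$ are necessary |
| Any pixelwise estimator (Proposition 5) | random scene; noise level $\sigma$; abundances $O(1/k)$; $D\gg s^4$ | order $k\log D/\log(1+\sigma^{-2})$ are necessary |

The first three rows also require $B\gtrsim\log(DN)$, a large and diverse scene (Assumptions 1–3), and the start and parameters specified below. Proposition 6 gives scenes on which the upper and lower bounds apply together.

The two weights have different roles. The map weight removes the factor $\log D$. The entry weight removes the remaining factor $\log(K/s)$. This leaves about $s$ bands, which are needed to determine $s$ abundances even when their materials are known.

These results concern a random library, and the constants are not optimized. We make no claim about a particular measured library.

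## 2 Preliminary and related work

Let $\mathbf M\in\mathbb R^{B\times N}$ be the image, $\mathbf S\in\mathbb R^{B\times D}$ the library and $\mathbf X\ge0$ the abundance matrix. We write $\mathbf x_j$ for a column and $\mathbf X_i$ for a row. For $p\in\{1,2\}$, the double weights are

$$W_{ij}(\mathbf X)=\frac1{(X_{ij}+\varepsilon)\,r_i(\mathbf X)},\qquad r_i(\mathbf X)=\big(\|\mathbf X_i\|_p^p+\varepsilon'^{\,p}\big)^{1/p}.\tag{1}$$

Up to renaming $\varepsilon'$, these are the rules in Equations 6 and 8 of [3]. The convergence analyses in [3, 4] need a penalty whose gradient gives the weights. For (1), $\partial W_{ij}/\partial X_{ij'}$ is not symmetric in $j,j'$, so we work without a penalty.

SUnSAL [5] and single reweighting [6] treat each pixel separately. For Gaussian libraries, nonnegative $\ell_1$ minimization has the Donoho–Tanner threshold, about $2s\log(D/s)$ [7, 8]. A two-step reweighting improves the $\ell_1$ threshold for suitable amplitude distributions [9]. Deterministic conditions for pixelwise unmixing are given in [10].

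Collaborative regression [11] couples the pixels. Its average-case theory [12] and subspace pruning [13] require linearly independent endmembers, so $K\le B$. Covariance methods reach $K$ of order $B^2$ up to logarithms [14]. C-HiLasso combines two levels of sparsity in a convex penalty, with guarantees for a single vector [15]. Our results allow $K\gg B^2$. We know of no earlier recovery theorem for the weights (1).

Several ideas below have precedents. Detecting atoms through their correlations with many signals appears in [16, 17]. Decreasing $\varepsilon$ is standard [6, 18], and fast decay is known to help iterative support detection [19]. Celentano and Montanari [20] proved barriers for symmetric convex penalties in proportional asymptotics. Proposition 4 is a barrier of that kind for sparse asymptotics, without symmetry. Proposition 5 is a Fano-type argument, as in [21].

## 3 Recovery analysis of double reweighted sparse unmixing

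### 3.1 Library and scene

Put $n=B-1$ and assume $D\ge4B$. We consider

$$\mathbf S=\mathbf H\begin{pmatrix}\mathbf 1^\top\\ \mathbf G\end{pmatrix},\qquad \mathbf M=\mathbf S\mathbf X^*+\mathbf H\begin{pmatrix}\mathbf 0^\top\\ \boldsymbol\Xi\end{pmatrix}.\tag{2}$$

Here $\mathbf H$ is any fixed invertible matrix, and $\mathbf G\in\mathbb R^{n\times D}$ has independent standard normal entries. Each column of the noise $\boldsymbol\Xi$ has norm at most $\eta\sqrt n$.

Thus the spectra form a Gaussian cloud in a hyperplane, with arbitrary nondegenerate covariance there. A small covariance around a positive mean gives, with high probability, positive spectra with arbitrarily small pairwise angles.

The columns of $\mathbf X^*\ge0$ sum to one. Its nonzero rows form a set $A$ of size $K$. The support $T_j$ of pixel $j$ satisfies $|T_j|\le s\le\min(K,n)$. We write

$$\boldsymbol\Pi=\mathbf S^+\mathbf S,\qquad h=\frac n{D-1}\le\frac14,$$

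where $\mathbf S^+$ is the pseudoinverse. Throughout, $C_0$ is a sufficiently large absolute constant, and $C$ is an absolute constant that is sufficiently large in terms of $C_0$.

**Assumption 1.** The scene $\mathbf X^*$ does not depend on $\mathbf G$. There are numbers $0<\omega\le1$, $\ell\ge1$ and positive integers $d,q$ such that, with

$$u=\lceil\log(DN)/\ell\rceil,\qquad\theta=C_0\,\omega\sqrt{\ell/n},$$

the following hold.

1. Every pixel has $\|\mathbf x_j^*\|_2\le\omega$.
2. The pixels split into $d$ groups of size at most $e^\ell$. Distinct pixels in one group satisfy $\langle\mathbf x_j^*,\mathbf x_{j'}^*\rangle\le3\omega^2/u$.
3. Every material in $A$ has abundance at least $\theta$ in at least $q$ pixels.
4. $n\ge C\log(DN)$ and $\eta\le\theta/100$.

The groups allow spatial correlation, because similar pixels can be placed in different groups. No pure pixel is needed.

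### 3.2 Reweighted ADMM and its inner-outer version

The first algorithm is the ADMM of [3], with all entries updated simultaneously and penalty parameter $\rho=1$. We whiten the data and specify the start.

**Algorithm 1** (single loop)

1. Multiply $\mathbf S$ and $\mathbf M$ on the left by $(\mathbf S\mathbf S^\top)^{-1/2}$.
2. Set $\mathbf Y^{(0)}=\mathbf S^\top\mathbf M$ and $\mathbf P^{(0)}=\mathbf O$. Let $\mathbf X^{(0)}$ be the constant matrix with $\mu W_{ij}(\mathbf X^{(0)})=h\theta/2$.
3. For $t\ge0$, compute

$$\begin{aligned}\mathbf X^{(t+1)}&=\big(\mathbf Y^{(t)}-\mathbf P^{(t)}-\mu\mathbf W(\mathbf X^{(t)})\big)_+,\\ \mathbf Y^{(t+1)}&=(\mathbf S^\top\mathbf S+\mathbf I)^{-1}\big(\mathbf S^\top\mathbf M+\mathbf X^{(t+1)}+\mathbf P^{(t)}\big),\\ \mathbf P^{(t+1)}&=\mathbf P^{(t)}+\mathbf X^{(t+1)}-\mathbf Y^{(t+1)}.\end{aligned}$$

Its first iterate is the thresholded least-squares estimate

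$$\mathbf X^{(1)}=(\mathbf S^+\mathbf M-h\theta/2)_+.\tag{3}$$

The second algorithm shares this iterate and then solves each weighted problem exactly, in constrained form. Define

$$F_j=\{\mathbf x\ge0:\ \mathbf 1^\top\mathbf x=1,\ \|\mathbf H^{-1}(\mathbf S\mathbf x-\mathbf m_j)\|_2\le\eta\sqrt n\}.$$

For $\eta=0$ this is $\{\mathbf x\ge0:\mathbf S\mathbf x=\mathbf m_j\}$, and $\mathbf H$ need not be known.

**Algorithm 2** (inner-outer loop)

1. Compute $\mathbf X^{(1)}$ by (3).
2. For $t\ge1$, evaluate (1) with $\varepsilon=\varepsilon_t$. For each $j$, let $\mathbf x_j^{(t+1)}$ be any minimizer of $\sum_iW_{ij}(\mathbf X^{(t)})x_i$ over $F_j$.

### 3.3 Recovery guarantees

We add one assumption for each algorithm.

**Assumption 2** (for Algorithm 1). We have $\eta=0$, $\ell\ge\log(KN)$ and $q\ge n^3ud$. Every nonzero abundance is at least $\theta$.

When all pixels have $s$ abundances of comparable size, the last condition amounts to $B\gtrsim s\ell$.

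**Assumption 3** (for Algorithm 2). For some $0<\gamma<1$,

$$\gamma^2n\ge C\log(DN),\qquad q\ge C\gamma^{-2}ud\log D,\qquad 0<\varepsilon'\le\theta/D.$$

We put $R=8\gamma^{-1}\sqrt{\log(2D)}$ and $\bar\eta=8\eta/\gamma$. The Donoho–Tanner threshold for the $K$ true spectra alone, in its statistical-dimension form [8], is

$$n_{\rm DT}=\inf_{\tau\ge0}\big\{s(1+\tau^2)+(K-s)\,\mathbb E(g-\tau)_+^2\big\}\le2s\log(K/s)+2s,$$

where $g$ is standard normal.

The first lemma shows that the row norms of (3) separate the materials, even if each pixel has many false detections.

**Lemma 1.** Under Assumption 1, with probability at least $1-(4DN)^{-1}$, we have $\Pi_{ii}\le2h$ and $X^{(1)}_{ij}\le2h\omega$ for all $i,j$, and

$$\|\mathbf X^{(1)}_i\|_p\le\tfrac14h\theta(ud)^{1/p}\quad(i\notin A),\qquad\|\mathbf X^{(1)}_i\|_p\ge\tfrac14h\theta(q-ud)_+^{1/p}\quad(i\in A).$$

**Lemma 2.** Let Assumptions 1 and 3 hold. For $\mathbf x\in F_j$, write

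$$\mathbf v=\mathbf x-\mathbf x_j^*,\qquad z=\|\mathbf v_{A\setminus T_j}\|_1,\qquad y=R\|\mathbf v_{A^c}\|_1.$$

Each statement below holds, simultaneously for all $j$ and $\mathbf x$, with probability at least $1-(4DN)^{-1}$.

1. If $n_{\rm DT}\le(1-\gamma)^2n$, then $\|\mathbf v\|_2\le\max\{y/\sqrt n,\bar\eta\}$.
2. If $m>0$ and $\sqrt s+\sqrt{2m\log(2K)}\le(1-\gamma)\sqrt n$, then $\|\mathbf v\|_2\le\max\{(z+y)/\sqrt m,\bar\eta\}$.

**Lemma 3.** If $\eta=0$, Algorithm 1 satisfies, for $t\ge1$,

$$\mathbf X^{(t+1)}=\big(\mathbf X^{(t)}+\boldsymbol\Pi(\mathbf X^*-\mathbf X^{(t)})-\mu\mathbf W(\mathbf X^{(t)})\big)_+.\tag{4}$$

If $\mathbf X^{(t)}$ converges linearly, so do $\mathbf Y^{(t)}$ and $\mathbf P^{(t)}$.

**Lemma 4.** Under Assumptions 1 and 2, with probability at least $1-(2KN)^{-1}$, the following hold for every pixel $j$. Write $T=T_j$, $\mathbf x=(\mathbf x^*_j)_T$ and $\mathbf Q=h^{-1}\boldsymbol\Pi_{TT}$.

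1. $|h^{-1}(\boldsymbol\Pi\mathbf X^*)_{ij}-X^*_{ij}|\le\theta/10$ for all $i\in A$.
2. At most $D/n^2$ indices $i\notin A$ have $X^{(1)}_{ij}>0$.
3. $\|\mathbf Q-\mathbf I\|\le1/100$. For every $l\ge1$, entrywise,
$$|(\mathbf Q-\mathbf I)^l\mathbf x|\le10^{-l}\mathbf x,\qquad|(\mathbf Q-\mathbf I)^l\mathbf 1|\le10^{-l}\mathbf 1.$$

These lemmas give three guarantees. Each holds with probability at least $1-(KN)^{-1}$ over the library.

**Proposition 1.** Let Assumptions 1 and 2 hold. Choose $\mu$ in the nonempty interval

$$8h^3\omega^2\theta(ud)^{1/p}\le\mu\le\frac{h^3\theta^3q^{1/p}}{2000\sqrt s},\tag{5}$$

and choose $0<\varepsilon,\varepsilon'\le\min\{\mu/(6N),\theta/D\}$. Then, in Algorithm 1, $\mathbf X^{(t)}$ has exactly the support of $\mathbf X^*$ for all $t\ge2$. The iterates converge linearly, with factor $1-0.8h$ for $\mathbf X^{(t)}$. The limit satisfies $\|\mathbf x_j^{(\infty)}-\mathbf x_j^*\|_2\le(B/D)^2$ for every $j$.

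**Proposition 2.** Let Assumptions 1 and 3 hold, and suppose $n_{\rm DT}\le(1-\gamma)^2n$. Run Algorithm 2 with $\varepsilon_1=1$ and any positive $\varepsilon_t$ afterwards. Then $\|\mathbf x_j^{(2)}-\mathbf x_j^*\|_2\le\bar\eta$ for every $j$. If $\eta=0$, then $\mathbf X^{(t)}=\mathbf X^*$ for all $t\ge2$.

**Proposition 3.** Let Assumptions 1 and 3 hold. Suppose that no pixel has more than $k\le s$ abundances in any interval $(a,2a]$ with $a>0$. Suppose also that the norms $\|\mathbf X_i^*\|_p$, $i\in A$, agree within a factor $\kappa$. Put $m=Ck(\kappa^2+\log K)$ and assume

$$\sqrt s+\sqrt{2m\log(2K)}\le(1-\gamma)\sqrt n,\qquad\eta\le\frac{\gamma}{128\kappa Kn}.$$

Run Algorithm 2 with $\varepsilon_t=\max\{2^{1-t},\bar\eta\}$. Then $\|\mathbf x_j^{(t)}-\mathbf x_j^*\|_2\le\sqrt k\,\varepsilon_t$ for all $j$ and $t\ge2$. If $\eta=0$, then $\mathbf X^{(t+1)}=\mathbf X^*$ whenever $t\ge2$ and $2^{1-t}$ is below the smallest nonzero abundance.

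### 3.4 Limits of convex and pixelwise methods

Fix a profile $\pi_1\ge\dots\ge\pi_s>0$ with sum one. In a *random scene*, $A$ is a uniformly random $K$-subset of the library. Each pixel independently places the profile at uniformly random distinct positions in $A$. The scene is independent of $\mathbf G$.

**Proposition 4.** Take a noiseless random scene with $s\to\infty$ and $K/s\to\infty$, and fix $0<c<2$. Let $\Psi:\mathbb R^{D\times N}\to\mathbb R\cup\{\infty\}$ be convex. It may depend on $A$ and the profile, but not on $\mathbf G$ or the placements. If $B\le(2-c)s\log(K/s)$, the probability that $\mathbf X^*$ is the unique minimizer of $\Psi$ over $\{\mathbf X\ge0:\mathbf S\mathbf X=\mathbf M\}$ tends to zero.

This covers $\ell_1$, collaborative and total variation penalties, their sums, and oracle pruning. It does not cover weights computed from the library, such as reweighting by rows alone.

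**Proposition 5.** Take a random scene, and let $\boldsymbol\Xi$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of everything else. Let $\hat{\mathbf x}$ be any probability vector computed from $\mathbf S$, $\mathbf H$, the profile and the single spectrum $\mathbf m_j$. Then

$$\mathbb E\|\hat{\mathbf x}-\mathbf x_j^*\|_1\ge2-\frac{2s}{\sqrt D}-\frac{4\pi_1}{\log D}\Big(n\log(1+\sigma^{-2})+\frac{2s}{D^{1/4}}\Big).$$

The largest possible error is $2$. The bound covers single reweighting, $\ell_p$ methods and exhaustive search.

**Proposition 6.** Fix $a\ge5$ and $0<c<1/2$. Let $s\to\infty$ with

$$K\ge s^2,\qquad Ks^3\le N\le s^a,\qquad s^c\le\log D\le s^{1-c}.$$

Take a random scene with $\pi_l\propto2^{-l/k}$, and choose parameters as in Propositions 1–3. The recovery statements below hold with probability tending to one. The first three settings are noiseless.

1. If $k=s$ and $B=\lceil C_as\log s\rceil$, with $C_a$ large in terms of $a$, the conclusion of Proposition 1 holds.
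2. If $k=\lceil s/\log s\rceil$ and $B=\lceil(2+c)s\log(K/s)\rceil$, Algorithm 2 gives $\mathbf X^{(2)}=\mathbf X^*$.
3. If $k=\lceil s/\log^3s\rceil$ and $B=\lceil(1+c)s\rceil$, Algorithm 2 reaches $\mathbf X^*$ in $O(\log^3s)$ iterations. Any penalty covered by Proposition 4 succeeds with probability tending to zero.
4. Add Gaussian noise with $\sigma=s^{-a}$ in setting 2 or 3. Then Algorithm 2 reaches $\ell_1$ error $o(1)$ in every pixel. Every pixelwise estimator has expected error $2-o(1)$.

## 4 Proofs of Lemmas

We use three published facts.

- **(F1)** [22] Let $\boldsymbol\Pi_0$ project onto a uniformly random $n$-dimensional subspace of a $(D-1)$-dimensional space. For a fixed unit vector $\mathbf v$ in that space and $0<\delta\le1$, we have $|h^{-1}\|\boldsymbol\Pi_0\mathbf v\|_2^2-1|\le\delta$, except with probability $2e^{-n\delta^2/12}$.
- **(F2)** [23] Let $\mathcal V$ be a fixed set of unit vectors with Gaussian width $w=\mathbb E\sup_{\mathcal V}\langle\mathbf g,\mathbf v\rangle$. Then $\inf_{\mathcal V}\|\mathbf G\mathbf v\|_2\ge\sqrt{n-1}-w-\tau$, except with probability $e^{-\tau^2/2}$.
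- **(F3)** [24] The least singular value of an $n\times(D-1)$ standard Gaussian matrix is at least $\sqrt{D-1}-\sqrt n-\tau$, except with probability $e^{-\tau^2/2}$.

### 4.1 Proof of Lemma 1

*Proof.* Put $\mathbf I_0=\mathbf I-\mathbf 1\mathbf 1^\top/D$, and let $\boldsymbol\Pi_0$ project onto the row space of $\mathbf G\mathbf I_0$. This is a uniformly random $n$-dimensional subspace of $\mathbf 1^\perp$. Since $\boldsymbol\Pi=\boldsymbol\Pi_0+\mathbf 1\mathbf 1^\top/D$,

$$h^{-1}\boldsymbol\Pi=\mathbf I+\mathbf Z+b\mathbf 1\mathbf 1^\top,\qquad\mathbf Z=h^{-1}\boldsymbol\Pi_0-\mathbf I_0,\qquad0\le b\le1/n.$$

For fixed vectors and $0<\delta\le1$, (F1) and polarization give

$$\mathbb P\big(|\mathbf v^\top\mathbf Z\mathbf v'|>\delta\|\mathbf v\|_2\|\mathbf v'\|_2\big)\le4e^{-n\delta^2/12}.\tag{6}$$

Assumption 1 implies $\omega\ge s^{-1/2}\ge n^{-1/2}$ and $\theta\le\omega$. Hence

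$$b\le\theta/C_0,\qquad C_0^2\ell\le n,\qquad\sqrt u\,\theta\le\sqrt2\,\omega.$$

Write $h^{-1}\mathbf S^+\mathbf M=\mathbf X^*+\mathbf E$, where

$$\mathbf E=\mathbf Z\mathbf X^*+b\mathbf 1\mathbf 1^\top+h^{-1}(\mathbf G\mathbf I_0)^+\boldsymbol\Xi.$$

By (6) and (F3), except with probability $4De^{-n/48}+e^{-n/8}$, all $\Pi_{ii}\le2h$ and $\|(\mathbf G\mathbf I_0)^+\|\le4/\sqrt{D-1}$. A vector $\mathbf v$ in the range of $\boldsymbol\Pi$ satisfies

$$|v_i|\le\Pi_{ii}^{1/2}\|\mathbf v\|_2\le\sqrt{2h}\,\|\mathbf v\|_2.\tag{7}$$

So the entries of the noise term are at most $6\eta$ in absolute value. The last two terms of $\mathbf E$ therefore contribute at most $\theta/8$ to each entry.

Let $J$ consist of at most $u$ pixels from one group. Gershgorin's theorem gives $\|\mathbf X^*_{\cdot J}\|\le2\omega$. Apply (6) with $\delta=\sqrt u\,\theta/(32\omega)$ to $\mathbf e_i$ and $\mathbf X^*_{\cdot J}\mathbf c$, where $\mathbf c$ runs over a $1/2$-net of the unit sphere of $\mathbb R^J$.

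There are at most $DN(5e^\ell)^u\le e^{4u\ell}$ triples $(i,J,\mathbf c)$. Each fails with probability at most $4e^{-C_0^2u\ell/12288}$. For large $C_0$ and $C$, the total failure probability is within the stated bound. Otherwise $\|(\mathbf Z\mathbf X^*)_{iJ}\|_2\le4\omega\delta$, and hence

$$\|\mathbf E_{iJ}\|_2\le\sqrt u\,\theta/4\quad\text{for all }i\text{ and }J.$$

Call an entry bad if $|E_{ij}|>\theta/4$. Each row has fewer than $u$ bad entries in each group. Thus it has at most $ud$ bad entries in all, and their $\ell_p$ norm is at most $(ud)^{1/p}\theta/4$.

Now $\mathbf X^{(1)}=h(\mathbf X^*+\mathbf E-\theta/2)_+$. In a row outside $A$, only bad entries survive. In a row in $A$, at least $q-ud$ entries are at least $h\theta/4$. Finally, every entry is at most $h(\omega+\sqrt u\,\theta/4)\le2h\omega$. □

### 4.2 Proof of Lemma 2

*Proof.* Fix $j$ and write $T=T_j$. Feasibility gives $\mathbf 1^\top\mathbf v=0$, $\mathbf v_{T^c}\ge0$ and $\|\mathbf G\mathbf v\|_2\le2\eta\sqrt n$.

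For the first statement, enlarge $T$ within $A$ to size $s$. Then $\mathbf v_A$ lies in the cone

$$\mathcal K=\{\mathbf w\in\mathbb R^A:\mathbf w_{A\setminus T}\ge0,\ \mathbf 1^\top\mathbf w\le0\}.$$

For $\tau\ge0$ and $\mathbf w\in\mathcal K$ with $\|\mathbf w\|_2\le1$,

$$\langle\mathbf g,\mathbf w\rangle\le\langle\mathbf g-\tau\mathbf 1,\mathbf w\rangle\le\Big(\sum_T(g_i-\tau)^2+\sum_{A\setminus T}(g_i-\tau)_+^2\Big)^{1/2}.$$

Let $\mathcal V$ consist of the unit vectors with $\mathbf v_A\in\mathcal K$ and $y\le\sqrt n$. Its width is at most

$$\sqrt{n_{\rm DT}}+R^{-1}\sqrt{2n\log(2D)}\le(1-3\gamma/4)\sqrt n.$$

For the second statement, let $\mathcal V$ consist of the unit vectors with $z+y\le\sqrt m$. Since $m\le n$, its width is at most

$$\sqrt s+\sqrt{2m\log(2K)}+R^{-1}\sqrt{2n\log(2D)}\le(1-3\gamma/4)\sqrt n.$$

In both cases, (F2) with $\tau=\gamma\sqrt n/4$ gives $\inf_{\mathcal V}\|\mathbf G\mathbf v\|_2\ge\gamma\sqrt n/4$. The failure probability over all pixels is at most $Ne^{-\gamma^2n/32}$.

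If $\|\mathbf v\|_2$ exceeds the first term of the claimed maximum, then $\mathbf v/\|\mathbf v\|_2\in\mathcal V$. Therefore $\|\mathbf v\|_2\le8\eta/\gamma$. □

### 4.3 Proof of Lemma 3

*Proof.* After whitening, $\mathbf S^\top\mathbf S=\boldsymbol\Pi$ and $\mathbf S^\top\mathbf M=\boldsymbol\Pi\mathbf X^*$. The last two updates give $\mathbf P^{(t)}=\boldsymbol\Pi(\mathbf Y^{(t)}-\mathbf X^*)$, which also holds at $t=0$.

Apply $\mathbf I-\boldsymbol\Pi$ and $\boldsymbol\Pi$ to the dual update. For $t\ge1$, this gives

$$(\mathbf I-\boldsymbol\Pi)\mathbf Y^{(t)}=(\mathbf I-\boldsymbol\Pi)\mathbf X^{(t)},\qquad2\boldsymbol\Pi\mathbf Y^{(t)}=\boldsymbol\Pi\mathbf Y^{(t-1)}+\boldsymbol\Pi\mathbf X^{(t)}.$$

The first identity yields $\mathbf Y^{(t)}-\mathbf P^{(t)}=(\mathbf I-\boldsymbol\Pi)\mathbf X^{(t)}+\boldsymbol\Pi\mathbf X^*$, and hence (4). The two identities together give the convergence claim. □

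### 4.4 Proof of Lemma 4

*Proof.* By (6), each inequality $|(\mathbf Z\mathbf X^*)_{ij}|\le\theta/20$ fails with probability at most $4e^{-C_0^2\ell/4800}$. A union bound over $KN\le e^\ell$ entries proves the first statement.

If $i\notin A$ and $X^{(1)}_{ij}>0$, this inequality has failed. By Markov's inequality, more than $D/n^2$ such entries occur with probability at most $4Nn^2e^{-C_0^2\ell/4800}$. Since $n^2\le N\le e^\ell$, the second statement follows.

For the third, put $\nu=|T|$ and

$$\mathbf U=\mathbf Q-\mathbf I=\mathbf Z_{TT}+b\mathbf 1\mathbf 1^\top.$$

From $\nu\theta^2\le\omega^2$ we get $\nu\ell\le n/C_0^2$. The constants $C_1,C_2,C_3$ below are absolute and independent of $C_0$. By (6) and a $1/4$-net of size $9^\nu$, except with probability $e^{-5\ell}$,

$$\|\mathbf U\|\le\delta:=C_1\sqrt{(\nu+\ell)/n}\le1/100.$$

The law of $\mathbf U$ is invariant under conjugation by orthogonal maps of $\mathbb R^T$ that fix $\mathbf 1$. So, for fixed $\mathbf y$, the component $\mathbf w$ of $\mathbf U^l\mathbf y$ orthogonal to $\mathbf 1$ and $\mathbf y$ is rotation invariant in that orthogonal complement. It follows that

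$$|w_i|\le C_2\sqrt{l\ell/(\nu+\ell)}\;\|\mathbf w\|_2,\tag{8}$$

except with probability $e^{-6l\ell}$. This is trivial if $\nu\le4\ell$. Otherwise it is the spherical cap bound in dimension at least $\nu-2\ge\nu/2$.

Take a union bound over $i$, $j$ and $l$, for the two vectors $\mathbf y=\mathbf 1$ and $\mathbf y=\mathbf x^\perp:=\mathbf x-\mathbf 1/\nu$. Applying $\mathbf U^l$ to each part of $\mathbf x=\mathbf 1/\nu+\mathbf x^\perp$, we obtain

$$\mathbf U^l\mathbf x=\alpha\mathbf x+\beta\mathbf 1/\sqrt\nu+\mathbf w+\mathbf w'.$$

Here $|\alpha|\le\delta^l$ and $|\beta|\le3\delta^l\omega$. The vectors $\mathbf w,\mathbf w'$ have norm at most $\delta^l\omega$ and satisfy (8). Since $1/\nu\le2\ell/(\nu+\ell)$,

$$|(\mathbf U^l\mathbf x)_i|\le\delta^lx_i+C_3\delta^l\omega\sqrt{\frac{l\ell}{\nu+\ell}}\le100^{-l}x_i+\frac{C_1C_3}{C_0}\sqrt l\,100^{1-l}\theta.$$

This is at most $10^{-l}x_i$ for large $C_0$, because $x_i\ge\theta$. The same estimate applies to $\theta\mathbf 1$, whose norm is at most $\omega$. □

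## 5 Proofs of Propositions

### 5.1 Proof of Proposition 1

*Proof.* We work on the events of Lemmas 1 and 4. The interval (5) is nonempty because $\omega^2/\theta^2\le n/C_0^2$, $s\le n$ and $q\ge n^3ud$. The constant start exists because $\mu/(\varepsilon\varepsilon')>h\theta/2$ and the weights tend to zero along large constant matrices.

**The absent materials disappear.** Lemma 4 gives

$$\|\boldsymbol\Pi\mathbf x_j^*\|_2^2=\langle\mathbf x_j^*,\boldsymbol\Pi\mathbf x_j^*\rangle\le1.1h\omega^2.$$

Also $\|\mathbf x_j^{(1)}\|_2\le\|\boldsymbol\Pi\mathbf x_j^*\|_2$ by (3). By (7), every entry of $\boldsymbol\Pi(\mathbf X^*-\mathbf X^{(1)})$ is at most $3h\omega$. So, at $t=1$, the first two terms in (4) sum to at most $5h\omega$.

For $i\notin A$, Lemma 1 and (5) give

$$\mu W_{ij}(\mathbf X^{(1)})\ge\frac{\mu}{3h\omega\cdot\frac12h\theta(ud)^{1/p}}>5h\omega.$$

All rows outside $A$ therefore vanish at $t=2$.

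**The present materials survive.** Put $a_t=1-(1-h)^t$. We prove by induction that

$$0.2a_t\mathbf X^*_i\le\mathbf X_i^{(t)}\le2a_t\mathbf X_i^*\qquad(i\in A,\ t\ge1),\tag{9}$$

and that the other rows stay zero for $t\ge2$. Lemma 4 gives (9) for $t=1$.

Under the induction hypothesis, a zero entry stays zero. Its value in (4) before subtraction of the weight is at most $2$, whereas $\mu W_{ij}\ge\mu/(3N\varepsilon)\ge2$.

Fix a pixel and restrict all vectors to its support $T$, with $\mathbf x$ and $\mathbf Q$ as in Lemma 4. Put $\mathbf L=\mathbf I-h\mathbf Q$, so that $\|\mathbf L\|\le1-0.9h$. As long as no entry on $T$ is clipped, (3) and (4) give

$$\mathbf x^{(t)}=(\mathbf I-\mathbf L^t)\mathbf x-\tfrac12h\theta\,\mathbf L^{t-1}\mathbf 1-\boldsymbol\zeta_t.\tag{10}$$

Here $\boldsymbol\zeta_1=\mathbf 0$ and, for $t\ge2$,

$$\boldsymbol\zeta_t=\mathbf L^{t-2}\mathbf f+\mu\sum_{\tau=1}^{t-1}\mathbf L^{t-1-\tau}\mathbf w_\tau.$$

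The vector $\mathbf w_\tau$ holds the weights on $T$ at time $\tau$. The vector $\mathbf f=\boldsymbol\Pi_{TA^c}(\mathbf x_j^{(1)})_{A^c}$ is the effect of the false detections.

Expand

$$\mathbf L^t=\sum_{l=0}^t\binom tlh^l(1-h)^{t-l}(\mathbf I-\mathbf Q)^l.$$

The coefficients with $l\ge1$ sum to $a_t$. By Lemma 4, the first term of (10) lies entrywise between $0.9a_t\mathbf x$ and $1.1a_t\mathbf x$. The second has absolute value at most $\frac12h\theta\mathbf 1\le\frac12a_t\mathbf x$.

It remains to bound $\boldsymbol\zeta_t$. Since $\|\boldsymbol\Pi_{T\cdot}\|^2=\|\boldsymbol\Pi_{TT}\|\le1.01h$, Lemmas 1 and 4 give

$$\|\mathbf f\|_2\le\sqrt{1.01h}\cdot2h\omega\sqrt D/n\le3h\theta/C_0\le h\theta/10.$$

By (9), $\|\mathbf w_\tau\|_2\le25\sqrt s/(a_\tau^2\theta^2q^{1/p})$. Also $a_\tau\ge\frac12\min(h\tau,1)$, so

$$\sum_{\tau=1}^{t-1}(1-0.9h)^{t-1-\tau}a_\tau^{-2}\le4\Big(\frac{\pi^2}{6h^2}+\frac1{0.9h}\Big)\le\frac8{h^2}.$$

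The upper bound in (5) now gives $\|\boldsymbol\zeta_t\|_2\le h\theta/5$. Thus the right side of (10) satisfies (9). In particular it is positive, so no clipping occurs. This closes the induction.

**Convergence.** For $t\ge1/h$, the iterates lie in the convex set of matrices that have the support of $\mathbf X^*$ and are at least $0.1\mathbf X^*$.

On this set, a row with $N_i\ge q$ nonzero entries has $r_i\ge0.1\theta N_i^{1/p}$. The function $r_i$ is $N_i^{1/p-1/2}$-Lipschitz in the Euclidean norm. Differentiating the two factors in (1) shows that $\mathbf W$, restricted to the support, has Frobenius Lipschitz constant at most $2000/(\theta^3q^{1/p})$. By (5), $\mu$ times this constant is at most $h^3\le h/16$.

Successive differences therefore contract by the factor $1-0.9h+h/16\le1-0.8h$. The limit satisfies $h\mathbf Q(\mathbf x-\mathbf x^{(\infty)})=\mu\mathbf w_\infty$. Hence

$$\|\mathbf x-\mathbf x^{(\infty)}\|_2\le\frac{25\mu\sqrt s}{0.9h\theta^2q^{1/p}}\le h^2\le(B/D)^2.$$

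Lemma 3 gives convergence of the other variables. □

### 5.2 Proof of Proposition 2

*Proof.* Call the weights of pixel $j$ *separated* if every weight outside $A$ is at least $2R$ times every weight on $T_j$.

At $t=1$, the entry factors lie in $[1/2,1]$. Lemma 1 then bounds the ratio of these weights below by $\frac14(q/(2ud))^{1/p}$. This is at least $2R$ by Assumption 3.

Let $\mathbf v$ be the error of a minimizer, and put $v^-=\sum_{i\in T_j}(-v_i)_+$. Since $\mathbf x_j^*$ is feasible, optimality gives

$$\sum_{i\notin T_j}W_{ij}v_i\le\sum_{i\in T_j}W_{ij}(-v_i)_+.\tag{11}$$

For separated weights, this implies

$$2y\le v^-\le\sqrt s\,\|\mathbf v\|_2\le\sqrt n\,\|\mathbf v\|_2.$$

Lemma 2 then yields $\|\mathbf v\|_2\le\bar\eta$.

If $\eta=0$, we have reached $\mathbf X^*$. There the weight ratio is at least $\theta q^{1/p}/\varepsilon'\ge2R$, for every $\varepsilon>0$. So all later iterates equal $\mathbf X^*$. □

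### 5.3 Proof of Proposition 3

*Proof.* For the error $\mathbf v$ of a pixel, define

$$e=\max\{(z+y)/\sqrt m,\bar\eta\}.$$

Lemma 2 gives $\|\mathbf v\|_2\le e$. Let $\Sigma(a)$ be the sum of the pixel's true abundances that are at most $a$. Summing over octaves gives $\Sigma(a)\le2ka$.

Put $\underline r=\min_{i\in A}\|\mathbf X_i^*\|_p$ and $\varrho=\underline r/N^{1/p}$. Since the columns of $\mathbf X^*$ sum to one, $1/(\kappa K)\le\varrho\le1$.

**A coarse bound.** Suppose the weights are separated. Then $y\le v^-$ by (11), and $z\le v^-$ because $\mathbf 1^\top\mathbf v=0$.

Let $l=\lfloor m/(16k)\rfloor$. At most $m/16$ true abundances exceed $2^{-l}$, and $(-v_i)_+\le X^*_{ij}$. Hence

$$v^-\le\tfrac14\sqrt m\,e+2k2^{-l}.$$

It follows that $e\le\max\{8k2^{-l}/\sqrt m,\bar\eta\}$. The choice of $m$, the inequalities $k\le K$ and $mk\le n^2$, and the bound on $\eta$ now give

$$\sqrt{mk}\,e\le\frac1{16\kappa K}\le\frac\varrho{16}.\tag{12}$$

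**Induction.** We show that (12) and $e\le\sqrt k\,\varepsilon_t$ hold in every pixel for all $t\ge2$. The first weights are separated, as in Section 5.2, so both bounds hold at $t=2$.

Assume them at time $t$, and write $\varepsilon=\varepsilon_t$. By (12), every entry has error at most $\varrho/16$. Entries outside $A$ are at most $y/R\le\varrho/(16R\sqrt k)$. Assumption 3 also gives $\varepsilon'\le\underline r/(16R\sqrt k)$. Thus

$$\underline r/2\le r_i\le2\kappa\underline r\quad(i\in A),\qquad r_i\le\frac{\underline r}{8R\sqrt k}\quad(i\notin A).$$

Fix a pixel, with support $T$ and true abundances $x_i^*$. Let $U$ be the set of entries whose current error exceeds $\varepsilon$. Since the error norm is at most $\sqrt k\,\varepsilon$, we have $|U|\le k$. The rescaled weights $w_i=\varepsilon\underline r\,W_{ij}$ satisfy

$$\begin{aligned}&w_i\le2&&(i\in A),&\qquad&w_i\le2\varepsilon/x_i^*&&(i\in T\setminus U),\\&w_i\ge1/(4\kappa)&&(i\in A\setminus(T\cup U)),&&w_i\ge4R&&(i\notin A).\end{aligned}$$

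They are separated, so (12) holds at time $t+1$.

From now on, $\mathbf v,z,y,e$ refer to the new iterate. We have

$$\|\mathbf v_U\|_1\le\sqrt k\,e,\qquad\sum_{x_i^*>\varepsilon}(\varepsilon/x_i^*)^2\le4k/3.$$

Split the right side of (11) into entries in $U$, other entries with $x_i^*\le\varepsilon$, and the rest. Cauchy–Schwarz gives

$$\frac{z-\sqrt k\,e}{4\kappa}+4y\le2\sqrt k\,e+2\Sigma(\varepsilon)+2\sqrt{4k/3}\,e.$$

Therefore $z+y\le20\kappa\sqrt k\,e+8\kappa\Sigma(\varepsilon)$. Since $m\ge6400\kappa^2k$,

$$e\le\max\Big\{\bar\eta,\frac{\Sigma(\varepsilon_t)}{5\sqrt k}\Big\}\le\max\{\bar\eta,\,0.4\sqrt k\,\varepsilon_t\}\le\sqrt k\,\varepsilon_{t+1}.$$

This closes the induction. If $\eta=0$ and $\varepsilon_t$ is below every nonzero abundance, the first inequality gives $e=0$. □

### 5.4 Proof of Proposition 4

*Proof.* Adding rows to $\mathbf G$ preserves unique recovery. So we may take $n=\lfloor(2-c)s\log(K/s)\rfloor$. Condition on $A$ and on all pixels but the first. Then $\Psi$ is a convex function $\psi$ of that pixel's abundance vector $\mathbf x$, whose support we call $T$.

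For $i\in T$ and $l\in A\setminus T$, let $\mathbf x^{i\to l}=\mathbf x+x_i(\mathbf e_l-\mathbf e_i)$, and define

$$\Lambda_i=\{l\in A\setminus T:\psi(\mathbf x^{i\to l})\le\psi(\mathbf x)\},\qquad L=\Big\lceil\frac{K-s}{\log(K/s)}\Big\rceil.$$

Given the other $s-1$ placements, an entry of the profile is uniform over $K-s+1$ positions. Ordering these positions by their value of $\psi$ shows that $|\Lambda_i|<L$ with probability at most $L/(K-s+1)=o(1)$. So $I=\{i\in T:|\Lambda_i|\ge L\}$ has size $(1-o(1))s$ in probability. These sets are independent of $\mathbf G$, whose columns we denote by $\mathbf g_i$.

Suppose a convex combination of the vectors $\mathbf g_l-\mathbf g_i$, with $i\in I$ and $l\in\Lambda_i$, vanishes. The same combination of the vectors $\mathbf e_l-\mathbf e_i$ is a nonzero vector $\mathbf v$ with $\mathbf S\mathbf v=\mathbf 0$. For small $\tau>0$, the point $\mathbf x+\tau\mathbf v$ is a convex combination of $\mathbf x$ and the points $\mathbf x^{i\to l}$. It is feasible and costs no more than $\mathbf x$.

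By separation, unique recovery therefore requires a unit vector $\mathbf y$ with

$$\langle\mathbf y,\mathbf g_i\rangle>\max_{l\in\Lambda_i}\langle\mathbf y,\mathbf g_l\rangle\qquad(i\in I).\tag{13}$$

Let $\Phi$ be the normal distribution function, and define $\lambda$ by $1-\Phi(\lambda)=4(n/L)\log(eL/n)$. Since $L/n=(K/s)^{1-o(1)}$, we have $\lambda^2=(2-o(1))\log(K/s)$.

Consider the convex hull of $L$ independent standard Gaussian points in $\mathbb R^n$. If it does not contain the centered ball of radius $\lambda$, some facet has offset below $\lambda$. A union bound over the $n$ vertices and the orientation of that facet bounds this probability by

$$2\binom Ln\Phi(\lambda)^{L-n}\le2(eL/n)^{-n}.$$

Apply this to $L$ points of each $\Lambda_i$. With probability tending to one, every maximum in (13) is at least $\lambda$, for all unit $\mathbf y$.

Summing (13) then gives $\|\sum_I\mathbf g_i\|_2\ge|I|\lambda$. But $\|\sum_I\mathbf g_i\|_2^2=(1+o(1))|I|n$ in probability. This forces $n\ge(2-o(1))s\log(K/s)$, contrary to our choice of $n$. □

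### 5.5 Proof of Proposition 5

*Proof.* The support $T$ of $\mathbf x=\mathbf x_j^*$ is a uniformly random $s$-subset of the library, independent of $\mathbf G$. The observation is equivalent to $\mathbf G\mathbf x$ plus Gaussian noise. The Gaussian maximum-entropy bound shows that its mutual information with $\mathbf x$, given $\mathbf G$, is at most

$$I_*=\tfrac n2\log(1+\sigma^{-2}).$$

The list $\mathcal L=\{i:\hat x_i>D^{-1/2}\}$ has at most $\sqrt D$ elements. By data processing, its mutual information with $T$ is at most $I_*$.

If $T$ and $\mathcal L$ were independent, Hoeffding's comparison of sampling with and without replacement [25] would give

$$\mathbb E\,D^{|T\cap\mathcal L|/4}\le(1+D^{-1/4})^s.$$

The variational inequality for relative entropy therefore yields, under the actual joint law,

$$\tfrac14(\log D)\,\mathbb E|T\cap\mathcal L|\le I_*+sD^{-1/4}.$$

The claim follows from

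$$\|\hat{\mathbf x}-\mathbf x\|_1=2-2\sum_i\min(\hat x_i,x_i)\ge2-2sD^{-1/2}-2\pi_1|T\cap\mathcal L|.\qquad\square$$

### 5.6 Proof of Proposition 6

*Proof.* Take $d=1$, $\ell=\log(KN)=\Theta(\log s)$ and $\omega=\|\boldsymbol\pi\|_2$. Then $\pi_1\asymp\omega^2\asymp1/k$ and $u=O(s^{1-c})$. Each octave contains at most $k$ abundances.

Two supports share $t$ or more materials with probability at most $(s^2/K)^t/t!\le1/t!$. Thus, with probability tending to one, all overlaps are at most $\lceil\log N\rceil$. All inner products are then $O(\omega^2\log s/k)=o(\omega^2/u)$.

Chernoff bounds give three further properties with probability tending to one:

- every material has abundance $\pi_1$ in at least $N/(2K)\ge s^3/2$ pixels;
- every material occurs in at least $Ns/(2K)\ge s^4/2$ pixels;
- the row norms agree within the factor $\kappa=2$.

In setting 1, all abundances are at least $1/(2s)$, which exceeds $\theta$ for large $C_a$. Also $n^3u=o(s^4)$. So Proposition 1 applies.

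In settings 2 and 3, $\theta=o(\pi_1)$ and $u\log D=o(s^3)$. So Assumptions 1 and 3 hold for a small fixed $\gamma$. Setting 2 follows from Proposition 2 and the bound on $n_{\rm DT}$. In setting 3, $m\log(2K)=o(s)$ and $\log(1/\pi_s)=O(\log^3s)$, so Propositions 3 and 4 apply.

With noise, $\eta=2\sigma$ is a valid bound with probability tending to one. It meets the hypotheses of Propositions 2 and 3, since $K\le s^{a-3}$. Every feasible point has $\ell_1$ error at most $2\sqrt s$ times its Euclidean error, so these propositions give $\ell_1$ error $o(1)$. Finally, $\pi_1n\log(1+\sigma^{-2})=O(\log^4s)=o(\log D)$, so Proposition 5 gives the pixelwise error $2-o(1)$. □

## References

[1] M.-D. Iordache, J. M. Bioucas-Dias, and A. Plaza. Sparse unmixing of hyperspectral data. *IEEE Transactions on Geoscience and Remote Sensing*, 49(6), 2011.

[2] R. Wang, H.-C. Li, W. Liao, and A. Pižurica. Double reweighted sparse regression for hyperspectral unmixing. In *IGARSS*, 2016.

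[3] K. Ozawa. Note of theoretical analysis on the convergence of linearized ADMM for separable reweighted sparse hyperspectral unmixing. Preprint, 2024.

[4] T. Sun, H. Jiang, L. Cheng, and W. Zhu. Iteratively linearized reweighted alternating direction method of multipliers for a class of nonconvex problems. arXiv:1709.00483.

[5] J. M. Bioucas-Dias and M. A. T. Figueiredo. Alternating direction algorithms for constrained sparse regression: Application to hyperspectral unmixing. In *WHISPERS*, 2010.

[6] E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

[7] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22, 2009.

[8] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

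[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi. Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396.

[10] Y. Itoh, M. F. Duarte, and M. Parente. Perfect recovery conditions for non-negative sparse modeling. arXiv:1512.02743.

[11] M.-D. Iordache, J. M. Bioucas-Dias, and A. Plaza. Collaborative sparse regression for hyperspectral unmixing. *IEEE Transactions on Geoscience and Remote Sensing*, 52(1), 2014.

[12] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Transactions on Information Theory*, 56(1), 2010.

[13] M.-D. Iordache, J. M. Bioucas-Dias, A. Plaza, and B. Somers. MUSIC-CSR: Hyperspectral unmixing via multiple signal classification and collaborative sparse regression. *IEEE Transactions on Geoscience and Remote Sensing*, 52(7), 2014.

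[14] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Transactions on Information Theory*, 67(5), 2021.

[15] P. Sprechmann, I. Ramírez, G. Sapiro, and Y. C. Eldar. C-HiLasso: A collaborative hierarchical sparse modeling framework. arXiv:1006.1346.

[16] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. *Journal of Fourier Analysis and Applications*, 14, 2008.

[17] S. Arora, R. Ge, and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In *COLT*, 2014.

[18] R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. In *ICASSP*, 2008.

[19] Y. Wang and W. Yin. Sparse signal reconstruction via iterative support detection. *SIAM Journal on Imaging Sciences*, 3(3), 2010.

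[20] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[21] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55(12), 2009.

[22] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1), 2003.

[23] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Springer, 1988.

[24] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[25] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
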